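# The Probability that the Payoff Table Gives the Minimum of a Criterion over a Gaussian Tricriteria Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear program with three criteria, $n$ variables and $\lfloor\alpha n\rfloor$ constraints $\mathbf A\mathbf x\le\mathbf 1$. Here $\alpha>2$ is fixed, and the entries of $\mathbf A$ and of the criteria are independent standard normal variables. For every $\varepsilon\in[0,1]$, the payoff table overestimates the minimum of a given criterion over the efficient set by at most $\varepsilon$ with probability $\sqrt{\varepsilon+1/n}$, up to a factor polylogarithmic in $n$. In particular, the estimate is exact with probability $n^{-1/2+o(1)}$. We also determine the joint limit distribution of the minimum and its estimate.

**Key words:** Multiple objective linear programming, efficient set, nadir value, payoff table, parametric simplex algorithm, probabilistic analysis.

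## 1. Introduction

A decision maker facing a multiple objective linear program needs to know how far each criterion varies over the efficient set. The upper end of this range is the value of one linear program. The lower end, called the *nadir value*, is the value of a nonconvex program. It is usually estimated from the *payoff table*: one maximizes each criterion separately and takes the worst value that the given criterion has at these maximizers.

Weistroffer [17] warned that this estimate can be wrong, and Isermann and Steuer [12] found substantial errors in computational tests. Exact methods were developed for this reason. For three criteria, Ishii and Kuno [13] showed that it suffices to pivot along the boundary of the weight triangle, and they tested their algorithm on dense random problems. Ehrgott and Tenfelde-Podehl [9] gave a general reduction to bicriteria subproblems. How often is such an exact search needed? To our knowledge, for dense random linear programs this has been studied only by experiment.

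We will answer the question for the Gaussian case of Borgwardt's model [8], with three independent Gaussian criteria, $n$ variables and $\lfloor\alpha n\rfloor$ constraints, $\alpha>2$. If $\mathrm{err}$ is the error of the table for one specified criterion, then
$$
\Pr\{\mathrm{err}\le\varepsilon\}=\sqrt{\varepsilon+1/n}\;(\log n)^{O(1)},\qquad 0\le\varepsilon\le1,
$$
where the exponent of the logarithm is bounded on both sides. Thus the table is exact with probability $n^{-1/2+o(1)}$. On the other hand, its error stays bounded in probability, while the range of the criterion grows like $\sqrt n$.

The closest probabilistic results concern the number of parametric pivots [8] and the optimal value of a single random linear program [6, 15]. Our event is rare and depends on every extreme point of the pivoting path, including the first few. We therefore need the geometry of that path at all scales.

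Several ideas are borrowed. Counting pivots through multipliers and slacks is due to Bach and Huiberts [5], following [11]. The Kac–Rice formula was applied to lifted optimality conditions by Asgari, Montanari and Saeed [2], with a loss of $e^{o(n)}$; here the loss must be polynomial. The exponent $2/3$ of Section 3 corresponds to the cubic law proposed by Aldous and Percus [1] for near-optimal matchings. The link between stationarity and one-sided barrier probabilities goes back to Molchan's work on fractional Brownian motion [14]; see [3] for its formulation through records.

Section 2 will reduce the problem to one stage of the search in [13]. Section 3 will supply auxiliary estimates of distances and angles along that stage. The main results, Theorems 4.3 and 4.4, will be proved in Section 4.

## 2. Structure of the Problem

Consider the program
$$
\text{MP}\quad\left|\begin{array}{ll}\text{`Maximize'}&(\mathbf c^1\cdot\mathbf x,\ \mathbf c^2\cdot\mathbf x,\ \mathbf c^3\cdot\mathbf x)\\ \text{subject to}&\mathbf x\in X=\{\mathbf x\in\mathbb R^n\mid\mathbf A\mathbf x\le\mathbf 1\},\end{array}\right.
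$$
where $\mathbf A\in\mathbb R^{m\times n}$. The following is assumed throughout.

**Assumption 2.1.** The number $\alpha>2$ is fixed and $m=\lfloor\alpha n\rfloor$. The entries of $\mathbf A,\mathbf c^1,\mathbf c^2,\mathbf c^3$ are independent standard normal variables.

Let $z^*$ be the minimum of $\mathbf c^3\cdot\mathbf x$ over the efficient set. Let $z^P$ be its minimum over the three individual maximizers, and put $\mathrm{err}=z^P-z^*$. If $X$ is unbounded, these quantities may be defined arbitrarily.

We take $n$ large. Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $\alpha$ unless a further fixed parameter is named. A probability is *negligible* if it is $O(n^{-K})$ for every $K$, uniformly in the other parameters. An event holds *with overwhelming probability* (w.o.p.) if its complement is negligible. We put
$$
\ell=\log n,\qquad L=\ell^{100},\qquad\theta_0=L^8n^{-3/2}.
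$$

### 2.1. Reduction to the first stage

**Lemma 2.1.** *There is a constant $R$ such that the event $\mathcal B=\{\|\mathbf x\|\le R\text{ for all }\mathbf x\in X\}$ holds w.o.p.*

*Proof:* Let $\mathbf x$ and $\mathbf y\ge\mathbf 0$ range over unit vectors, and let $\mathbf g\in\mathbb R^m$, $\mathbf g'\in\mathbb R^n$ be standard normal. Gordon's inequality [10] gives
$$
\mathbb E\min_{\mathbf x}\max_{\mathbf y}\mathbf y^{\mathsf T}\mathbf A\mathbf x\ge\mathbb E\max_{\mathbf y}\mathbf g\cdot\mathbf y-\mathbb E\|\mathbf g'\|\ge\sqrt{m/2}-\sqrt n-O(1).
$$
By Gaussian concentration, w.o.p. $\|(\mathbf A\mathbf x)^+\|\gtrsim\sqrt n\,\|\mathbf x\|$ for all $\mathbf x\in\mathbb R^n$. On $X$ the left side is at most $\sqrt m$. ■

Let $\mathbf c(t)=\sqrt n\,(\mathbf c^1\cos t+\mathbf c^2\sin t)$, and let $\mathbf x(t)$ maximize $\mathbf c(t)\cdot\mathbf x$ on $X$. The *basis* $B(t)$ is the set of $n$ constraints tight at $\mathbf x(t)$. Almost surely on $\mathcal B$, the circle of angles splits into *intervals* on which $\mathbf x(t)$ is constant, and consecutive bases differ by one pivot. We take $\mathbf x(t)$ right-continuous and set
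$$
G(t)=\mathbf c^3\cdot\mathbf x(t).
$$
Rotating $(\mathbf c^1,\mathbf c^2)$ shows that $\mathbf x(\cdot)$ and $G$ are stationary. The arc $[0,\pi/2]$ corresponds to the first stage in [13]. The next lemma is a case of the reduction in [9].

**Lemma 2.2.** *Almost surely on $\mathcal B$,*
$$
z^*=\min_{0\le t\le\pi/2}G(t),\qquad z^P=\min\{G(0),G(\pi/2)\}.
$$

*Proof:* Each point visited on the arc is the unique maximizer of a nonnegative combination of $\mathbf c^1$ and $\mathbf c^2$, so it is efficient.

Conversely, an efficient point $\bar{\mathbf x}$ maximizes $\sum_i\lambda_i\mathbf c^i\cdot\mathbf x$ for some $\boldsymbol\lambda>\mathbf 0$. Choose $t$ so that $\mathbf x(t)$ maximizes $(\lambda_1\mathbf c^1+\lambda_2\mathbf c^2)\cdot\mathbf x$. Adding the two optimality inequalities gives $G(t)\le\mathbf c^3\cdot\bar{\mathbf x}$. Finally, the maximizer of $\mathbf c^3$ does not affect $z^P$. ■

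### 2.2. Short intervals and small slacks

**Lemma 2.3.** *Let $0<h\le1$. Counting only on the event $\mathcal B$, the expected number of*

(i) *intervals is $O(n^{3/2})$;*

(ii) *intervals shorter than $hn^{-3/2}$ is $O(h^{1/3}n^{3/2}+2^{-m})$;*

(iii) *visited points with a positive slack below $h/n$ is $O(hn^{3/2}+2^{-m})$.*

*Proof:* Let $N$ count the bases that are optimal for some $t$ and whose extreme point has norm at most $R$. For $0<\epsilon\le1$, call such a basis $B$ *regular* if all its nonbasic slacks are at least $\epsilon/n$ and, at some *witness* angle $t$, so are all its multipliers $\mathbf A_B^{-\mathsf T}\mathbf c(t)$.

Choose $K$ so that $\|\mathbf A\|,\|\mathbf c^1\|,\|\mathbf c^2\|\le K\sqrt n$ except with probability $4^{-m}$. There are at most $2^m$ bases, so this exception contributes $O(2^{-m})$ to each expectation below.

Fix $B$ and a quadrant of angles, say $[0,\pi/2]$, and condition on $\mathbf A$. Add $\epsilon n^{-3/2}\mathbf A_B^{\mathsf T}\mathbf 1$ to both $\mathbf c^1$ and $\mathbf c^2$. This raises every multiplier by at least $\epsilon/n$ throughout the quadrant. The added vector has norm $O(\epsilon/\sqrt n)$, so the density changes by a factor $1+O(\epsilon)$. Hence only an $O(\epsilon)$ fraction of the probability that $B$ is visited comes from outcomes without a witness.

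Next condition on $\mathbf A_B,\mathbf c^1,\mathbf c^2$ and on the feasibility of $B$. Its extreme point has norm at least $1/K$. Each nonbasic slack is therefore below $\epsilon/n$ with probability $O(\epsilon/n)$. Consequently,
$$
\mathbb E\,\#\{\text{irregular bases}\}=O(\epsilon\,\mathbb EN+2^{-m}).\tag{2.1}
$$

Let $\mathbf x\ne\mathbf x'$ be regular, with witnesses $t,t'$. Some constraint tight at $\mathbf x$ is slack at $\mathbf x'$, whence
$$
\mathbf c(t)\cdot(\mathbf x-\mathbf x')\ge\epsilon^2/n^2.\tag{2.2}
$$
With $\Pi\mathbf x=\sqrt n\,(\mathbf c^1\cdot\mathbf x,\mathbf c^2\cdot\mathbf x)$, it follows that $|t-t'|\,\|\Pi(\mathbf x-\mathbf x')\|\ge\epsilon^2/n^2$.

Over cyclically consecutive regular points, the first factors sum to $2\pi$. The second factors sum to the perimeter of a convex polygon in a disc of radius $O(n)$. By the Cauchy–Schwarz inequality there are $O(n^{3/2}/\epsilon)$ regular points. Taking a small constant $\epsilon$ in (2.1) proves (i). Taking $\epsilon=h$ then proves (iii).

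Suppose that $\mathbf x$ has an interval shorter than $hn^{-3/2}$, and that $\mathbf x$ and its successor $\mathbf x'$ are regular. The left side of (2.2) vanishes at the end of the interval, so $\|\Pi(\mathbf x-\mathbf x')\|\ge\epsilon^2/(h\sqrt n)$. This happens $O(hn^{3/2}/\epsilon^2)$ times. Together with (2.1) for $\epsilon=h^{1/3}$, this proves (ii). ■

Let $\mathcal S_K$ be the event that $\mathcal B$ holds and that all interval lengths and all positive slacks of visited points are at least $n^{-K}$. By Lemma 2.3, for fixed $K\ge10$ it fails with probability $O(n^{2-K/3})$.

## 3. Geometry of the Pivoting Path

Let $g,g'$ be standard normal variables with correlation $\cos\chi$. Define positive constants by
$$
\Pr\{g>\tau\}=1/\alpha,\qquad r=1/\tau,\qquad\mu=\mathbb E(g-\tau)^+,\qquad v^2=\alpha r\mu.
$$
Differentiation with respect to the correlation gives
$$
\begin{aligned}
f(\chi)&:=\Pr\{g>\tau>g'\}=\frac1{2\pi}\int_0^\chi e^{-\tau^2/(1+\cos u)}\,du,\\
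F(\chi)&:=\mathbb E(g-\tau)^+(\tau-g')^+=\int_0^\chi f(u)\sin u\,du.
\end{aligned}\tag{3.1}
$$
Thus $f(\chi)\asymp\chi$ and $F(\chi)\asymp\chi^3$ on $[0,\pi]$. Since $F(\pi)=\mathbb E(g-\tau)^+(\tau+g)>2\tau\mu$, the equations
$$
F(\psi(\theta))=\tau\mu(1-\cos\theta),\qquad D(\theta)=2r\sin(\psi(\theta)/2)
$$
define increasing functions on $[0,\pi]$. We have $\psi(\pi)<\pi$ and $\psi(\theta)\asymp D(\theta)\asymp\theta^{2/3}$.

### 3.1. Comparison with independent rows

Fix $q\in\{1,2\}$ and angles $t_1,\dots,t_q$. Write $\mathbf x_a=\mathbf x(t_a)$ and $B_a=B(t_a)$. For $q=2$, put
$$
\theta=|t_1-t_2|,\qquad\delta=\|\mathbf x_1-\mathbf x_2\|,\qquad k=|B_1\setminus B_2|.
$$
Let $\mathbf H$, $\hat{\mathbf C}$ and $\mathbf Y$ have as columns the solutions $\mathbf x_a$, the objectives $\mathbf c(t_a)$ and the optimal multipliers in $\mathbb R^m$. Then
$$
\mathbf A\mathbf H=\mathbf U,\qquad\mathbf A^{\mathsf T}\mathbf Y=\hat{\mathbf C},\tag{3.2}
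$$
where $u_{ia}\le1$, $y_{ia}\ge0$ and $y_{ia}(1-u_{ia})=0$. The matrix $\mathbf Z=(u_{ia}+y_{ia}-1)$ determines both $\mathbf U$ and $\mathbf Y$.

Let $\boldsymbol\Sigma=(n\cos(t_a-t_b))_{a,b}$ be the covariance of a row of $\hat{\mathbf C}$, and put
$$
\mathbf Q=\mathbf H^{\mathsf T}\mathbf H,\qquad\mathbf M=\mathbf U^{\mathsf T}\mathbf Y=\mathbf H^{\mathsf T}\hat{\mathbf C},\qquad\mathbf S=\boldsymbol\Sigma+\mathbf Y^{\mathsf T}\mathbf Y.
$$
Take an independent standard $q\times q$ Wishart matrix $\boldsymbol\Omega$ with $n-q$ degrees of freedom. When $\mathbf Q$ is nonsingular, define a positive definite matrix $\mathbf V$, and then $\mathbf W$, by
$$
\mathbf V\mathbf Q^{-1}\mathbf V=\boldsymbol\Lambda:=\mathbf S^{-1/2}\boldsymbol\Omega\mathbf S^{-1/2},\qquad\mathbf W=\mathbf U+\mathbf Y\mathbf V.
$$
Given $\mathbf V$, the map $\mathbf Z\mapsto\mathbf W$ is injective, because each row solves a linear complementarity problem with a positive definite matrix.

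For fixed $K'$, call an outcome *tame* if $\mathcal B$ holds, $\|\mathbf A\|\le n$, and all eigenvalues of $\boldsymbol\Sigma,\mathbf Q,\mathbf V$ lie in $[n^{-K'},n^{K'}]$.

**Lemma 3.1.** *The probability of a tame outcome violating one of the following is negligible.*

(a) $\|\mathbf Q^{-1/2}(\mathbf M-\mathbf V\boldsymbol\Sigma)\boldsymbol\Sigma^{-1/2}\|_F\le L$.

(b) *If $q=2$, then $kv_{12}^2\le L^2v_{11}v_{22}$.*

(c) *$\mathbf W\notin\mathcal W(\mathbf Q,\mathbf V)$. Here $\mathcal W$ is any prescribed measurable family of sets that are negligible for a matrix with independent $N(\mathbf 0,\mathbf Q)$ rows.*

(d) *$\mathbf A\notin\mathcal A(\mathbf H,\mathbf Z)$. Here $\mathcal A$ is any prescribed measurable family of sets that are negligible when $(\mathbf A,\hat{\mathbf C})$ is conditioned on the linear equations (3.2), with $\mathbf H,\mathbf Z$ fixed.*

*Proof:* We use the Kac–Rice formula [4, Chapter 6] in the following form. Let $\Phi$ map an open subset of $\mathbb R^d$ into $\mathbb R^d$. Suppose that $\Phi(\zeta)$ is smooth in $\zeta$, is affine in some Gaussian data, and has a density $p_\zeta$ for every $\zeta$. Then the expected number of nonsingular zeros satisfying a Borel condition on $\zeta$ and the data is
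$$
\int p_\zeta(0)\,\mathbb E\big[\,|\det\Phi'(\zeta)|\,\mathbf 1_{\text{condition}}\mid\Phi(\zeta)=0\big]\,d\zeta.
$$
Take $\zeta=(\mathbf H,\mathbf Z)$ and $\Phi=(\mathbf A\mathbf H-\mathbf U,\mathbf A^{\mathsf T}\mathbf Y-\hat{\mathbf C})$. The domain requires that $\mathbf H$ have rank $q$ and that each column of $\mathbf Z$ have $n$ positive and $m-n$ negative entries. The absolute Jacobian is $\prod_a(\det\mathbf A_{B_a})^2$.

Let the columns of $\mathbf N$ be an orthonormal basis of the orthogonal complement of the columns of $\mathbf H$. Given (3.2),
$$
\mathbf A=\mathbf U\mathbf Q^{-1}\mathbf H^{\mathsf T}+\tilde{\mathbf A}\mathbf N^{\mathsf T},\tag{3.3}
$$
where $\tilde{\mathbf A}$ has independent $N(\mathbf 0,\mathbf I-\mathbf Y\mathbf S^{-1}\mathbf Y^{\mathsf T})$ columns.

The eighth power of a determinant is convex in each column. Its expectation therefore does not decrease when this covariance is raised to $\mathbf I$. Tameness gives $\|\mathbf U\mathbf Q^{-1/2}\|\le n$, so
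$$
\mathbb E[(\det\mathbf A_{B_a})^8\mid\Phi=0]\le n^{8q}\prod_{j=1}^{n-q}j(j+2)(j+4)(j+6)\le n^{O(1)}(n!)^4.
$$
By Hölder's inequality, the conditional expectation of the Jacobian is at most $n^{O(1)}(n!)^q$. Restricting it to $\mathcal A(\mathbf H,\mathbf Z)$ multiplies this bound by a negligible factor.

Let $\varphi_{\mathbf Q}$ be the $N(\mathbf 0,\mathbf Q)$ density, and let $\mathbf u_i,\mathbf w_i$ be the rows of $\mathbf U,\mathbf W$. Splitting the second equation of (3.2) along $\mathbf H$ and $\mathbf N$ gives
$$
p_\zeta(0)=\frac{\exp\big(-\frac12\|\mathbf Q^{-1/2}\mathbf M\boldsymbol\Sigma^{-1/2}\|_F^2\big)}{(2\pi)^{qn/2}(\det\boldsymbol\Sigma)^{q/2}(\det\mathbf S)^{(n-q)/2}}\prod_i\varphi_{\mathbf Q}(\mathbf u_i).
$$
We integrate over $\mathbf H$ with $\mathbf Q$ fixed and insert the conditional density of $\boldsymbol\Lambda$. These steps contribute the factors
$$
\frac{\pi^{qn/2}(\det\mathbf Q)^{(n-q-1)/2}}{\Gamma_q(n/2)}
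\quad\text{and}\quad
\frac{(\det\mathbf S)^{(n-q)/2}(\det\boldsymbol\Lambda)^{(n-2q-1)/2}e^{-\operatorname{tr}(\mathbf S\boldsymbol\Lambda)/2}}{2^{q(n-q)/2}\,\Gamma_q((n-q)/2)},
$$
where $\Gamma_q$ is the multivariate gamma function.

The powers of $\det\mathbf S$ cancel. By Stirling's formula, the numerical constants together with $(n!)^q$ amount to $n^{O(1)}$. We have $\det\mathbf Q\det\boldsymbol\Lambda=(\det\mathbf V)^2$, and the Jacobian of $\mathbf V\mapsto\boldsymbol\Lambda$ is $n^{O(1)}$. Let $E$ denote the left side of (a). Then
$$
\sum_i\mathbf u_i^{\mathsf T}\mathbf Q^{-1}\mathbf u_i+\operatorname{tr}(\mathbf S\boldsymbol\Lambda)+\|\mathbf Q^{-1/2}\mathbf M\boldsymbol\Sigma^{-1/2}\|_F^2=\sum_i\mathbf w_i^{\mathsf T}\mathbf Q^{-1}\mathbf w_i+E^2,
$$
because the cross terms $\pm2\operatorname{tr}(\mathbf Q^{-1}\mathbf M\mathbf V)$ on the right cancel.

Finally, $\mathbf Z\mapsto\mathbf W$ has Jacobian $v_{11}^n$ for $q=1$ and $(\det\mathbf V)^{n-k}(v_{11}v_{22})^k$ for $q=2$. On tame outcomes, the density of $(\mathbf Q,\mathbf V,\mathbf W)$ is thus at most
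$$
n^{O(1)}\,e^{-E^2/2}\Big(1-\frac{v_{12}^2}{v_{11}v_{22}}\Big)^k\prod_i\varphi_{\mathbf Q}(\mathbf w_i),
$$
where the factor in parentheses is absent for $q=1$. The pair $(\mathbf Q,\mathbf V)$ ranges over a set of volume $n^{O(1)}$. Integration proves all four assertions. ■

For $q=1$, tameness holds w.o.p. Indeed, $\|\mathbf x_1\|\asymp1$, the multipliers sum to $\mathbf c(t_1)\cdot\mathbf x_1=O(n)$, and the eigenvalues of $\boldsymbol\Omega$ lie in $[n/2,2n]$.

For $q=2$, suppose that $\mathcal S_K$ holds, $n^{-K}/2\le\theta\le3$ and $\mathbf x_1\ne\mathbf x_2$. Only a lower bound on $\mathbf Q$ remains to be checked.

- If the bases intersect, $\mathbf U$ has rows $(1,1)$ and $(1,1-\sigma)$ with $\sigma\ge n^{-K}$. This bounds the least singular value of $\mathbf U$, and hence of $\mathbf H$, below by a power of $n$.
- Disjoint bases give basic solutions with independent uniform directions. By a union bound over at most $4^m$ pairs, w.o.p. the sine of their angle always exceeds $1/n$.

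Apart from a negligible event, such outcomes are therefore tame for a suitable $K'$.

### 3.2. Distances

The constant $v$ in the next lemma is the limiting optimal value found by Stojnic [15].

**Lemma 3.2.** *For fixed $t$, w.o.p. $\|\mathbf x(t)\|=r+O(L/\sqrt n)$ and $\mathbf c(t)\cdot\mathbf x(t)=nv+O(L\sqrt n)$.*

*Proof:* Take $q=1$, so that $Q,M,V$ are scalars. Exactly $n$ of the $w_i$ exceed $1$, and $MV=\sum_i(w_i-1)^+$. By Lemma 3.1(c), this count and this sum are within $O(L\sqrt n)$ of their expectations for independent rows.

The count gives $\sqrt Q=r+O(L/\sqrt n)$. The sum then gives $MV=nv^2+O(L\sqrt n)$. By (a), $M=nV+O(L\sqrt n)$. Hence $V=v+O(L/\sqrt n)$, and the claim follows. ■

**Lemma 3.3.** *Fix $K\ge10$ and two angles with $n^{-K}/2\le\theta\le3$. Let $\chi$ be the angle between $\mathbf x_1$ and $\mathbf x_2$. Apart from a negligible event, the following holds. If $\mathcal S_K$ occurs, and either $k\ge L^5$ or $\theta\ge1$, then $\mathbf V=v\mathbf I+O(1/L)$ and*
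$$
\frac{\chi}{\psi(\theta)},\ \frac{\delta}{D(\theta)}=1+O(1/L),\qquad k\asymp n\delta,\qquad\|\mathbf x_1\|-\|\mathbf x_2\|=O(\delta/L).\tag{3.4}
$$
*The implied constants do not depend on $K$.*

*Proof:* Write $\mathbf c(t_2)=\mathbf c(t_1)\cos\theta+\mathbf c'\sin\theta$, where $\mathbf c'$ is independent of $\mathbf x_1$, and do likewise with the indices exchanged. Lemma 3.2 gives
$$
\mathbf M=v\boldsymbol\Sigma+O(L\sqrt n).\tag{3.5}
$$
If $\theta\ge1$, this implies $\delta\gtrsim1$, and (a) gives $\mathbf V=v\mathbf I+O(L/\sqrt n)$. If $k\ge L^5$, apply (a) to the eigenvector $\mathbf 1$ of $\boldsymbol\Sigma$ to get $\mathbf V\mathbf 1=v\mathbf 1+O(L/\sqrt n)$. Together with (b), this yields $\mathbf V=v\mathbf I+O(1/L)$.

For a row $\mathbf w$ of $\mathbf W$, put $\xi_a=w_a-1$, $\Delta=\xi_1-\xi_2$ and $\beta=v_{12}/v_{11}=O(1/L)$. The row belongs to $B_1\setminus B_2$ exactly when $\xi_1>0$ and $\beta\xi_1>\xi_2$. In that case
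$$
y_1=\xi_1/v_{11},\qquad1-u_2=\beta\xi_1-\xi_2,\tag{3.6}
$$
and both $\xi_1$ and $1-u_2$ lie in $(0,2\Delta]$. Rows of $B_2\setminus B_1$ are described symmetrically. We will compute in two ways the quantity
$$
\Theta:=(\mathbf c(t_1)-\mathbf c(t_2))\cdot(\mathbf x_1-\mathbf x_2)=\sum_i\big[y_{i1}(1-u_{i2})+y_{i2}(1-u_{i1})\big].
$$

For $\mathbf w\sim N(\mathbf 0,\mathbf Q)$, $0\le j\le4$ and $b>0$, we claim that
$$
\mathbb E\big[|\Delta|^j;\ |\xi_a|\le b|\Delta|\big]=O(b\delta^{j+1}).\tag{3.7}
$$
Write $\Delta=\gamma w_a+\Delta'$, where $\Delta'$ is independent of $w_a$, $\gamma=O(\delta)$ and $\operatorname{Var}\Delta'\le\delta^2$. If $b|\gamma|>1/2$, then $b\delta\gtrsim1$ and the claim is immediate. Otherwise $|\Delta|\le2(|\gamma|+|\Delta'|)$ on the event in question. The bounded density of $w_a$ then gives (3.7).

By (3.7), Bernstein's inequality and Lemma 3.1(c), the count $k$ is within $O(L\sqrt{n\delta}+L^2)$ of its expectation for independent rows, which is $O(n\delta)$. Hence $n\delta\gtrsim L^5$ in both cases of the lemma.

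Similarly, after truncation at $|\Delta|\le L\delta$, the sum $\Theta$ is within $O(L\sqrt{n\delta^5}+L^4\delta^2)$ of its expectation for independent rows. Using (3.7) to replace $\mathbf V$ by $v\mathbf I$, we obtain
$$
\begin{aligned}
k/m&=\Pr\{\xi_1>0>\xi_2\}+O(\delta/L)=\Pr\{\xi_2>0>\xi_1\}+O(\delta/L),\\
v\Theta/m&=\mathbb E[\xi_1^+\xi_2^-+\xi_2^+\xi_1^-]+O(\delta^3/L).
\end{aligned}
$$
The two probabilities differ by $\Pr\{w_1>1\}-\Pr\{w_2>1\}$. This proves the last assertion of (3.4), and hence $\delta=2r\sin(\chi/2)(1+O(1/L))$.

Now rescale $\mathbf x_2$ to the norm of $\mathbf x_1$. The probabilities change by $O(\delta/L)$. By (3.7), the expectation has derivative $O(\delta^2)$ with respect to $\|\mathbf x_2\|$, so it changes by $O(\delta^3/L)$. By (3.1), replacing the common norm by $r$ costs a factor $1+O(L/\sqrt n)$. Therefore
$$
k=mf(\chi)(1+O(1/L)),\qquad\Theta=\frac{2mr^2}{v}F(\chi)(1+O(1/L)).
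$$

On the other hand, testing (a) on both sides with the vector $(1,-1)$ gives
$$
\Theta=2nv(1-\cos\theta)(1+O(1/L))+O(L\delta\theta\sqrt n).
$$
Since $n\delta\gtrsim L^5$, the last term is $O(n(\delta^3+\theta^2)/L)$. Comparing the two expressions yields $F(\chi)=F(\psi(\theta))(1+O(1/L))$. Thus $\chi$ stays away from $\pi$, where $\chi F'(\chi)/F(\chi)\asymp1$. The remaining assertions follow. ■

**Lemma 3.4.** *W.o.p., all pairs of angles with $\theta\le2$ satisfy $\delta=O((\theta+\theta_0)^{2/3})$. Moreover, w.o.p. all pairs with $\theta_0\le\theta\le2$ satisfy $k\ge L^5$ and (3.4).*

*Proof:* Fix $K\ge10$ and apply Lemma 3.3 to all pairs from a grid of mesh $n^{-K}/2$. On $\mathcal S_K$, every angle is within $n^{-K}$ of a grid point of the same interval. Hence (3.4) holds for every pair with $\theta=2$, and for every pair with $\theta\le2$ and $k\ge L^5$. In the latter case $k\asymp n\theta^{2/3}$, so rounding changes $\theta$ by a relative amount $O(n^{-8})$.

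Suppose that $\theta\ge\theta_0$ but $k<L^5$. Move one angle away from the other. The count $k$ changes by at most one at each pivot and has order $n$ when $\theta=2$. When it first reaches $L^5$, we get $L^5\gtrsim n\theta_0^{2/3}=L^{16/3}$, a contradiction.

For $\theta<\theta_0$, use the triangle inequality with a third angle at distance $2\theta_0$ from one of the two. Since $K$ is arbitrary, the exceptional probability is negligible. ■

In particular, no interval is longer than $\theta_0$. With Lemma 2.3, this shows that the first stage takes $n^{3/2}$ pivots up to logarithmic factors, with probability tending to one.

### 3.3. Angles

Put $\mathbf e(t)=(\mathbf x(t)-\mathbf x(0))/\|\mathbf x(t)-\mathbf x(0)\|$. Distances determine $\mathbf e(s)\cdot\mathbf e(t)$ accurately only when $s$ and $t$ are of comparable size. Widely separated scales need another argument. Define
$$
\rho(s,t)=\frac{D(s)^2+D(t)^2-D(|t-s|)^2}{2D(s)D(t)}\quad\text{if }1/L<s/t<L,
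$$
and $\rho(s,t)=0$ otherwise. Since $D$ is increasing, $\rho\ge0$.

**Lemma 3.5.** *For fixed $s,t\in[L^2\theta_0,1]$, w.o.p. $|\mathbf e(s)\cdot\mathbf e(t)-\rho(s,t)|\le L^{-1/4}$.*

*Proof:* Let $s\le t$. If $t<Ls$, Lemma 3.4 and the law of cosines give an error $O(L^{-1/3})$. Assume that $t\ge Ls$, and use the notation of Section 3.1 for the angles $0$ and $t$.

By (3.4) for the pair $0,s$, we have $\mathbf e(s)\cdot\mathbf x(0)=O(1/L+s^{2/3})=O(L^{-2/3})$. It therefore suffices to bound $\mathbf e(s)\cdot\mathbf d$, where $\mathbf d$ is a unit vector in the span of $\mathbf x(0),\mathbf x(t)$ that is orthogonal to $\mathbf x(0)$.

Choose a deterministic integer $\kappa\asymp ns^{2/3}$ such that w.o.p. $|B(0)\setminus B(s)|\le\kappa$. Then $L^5\le\kappa=O(n\delta L^{-2/3})$.

Fix three closed squares in the open positive quadrant such that no line meets all three. By (3.4), the $N(\mathbf 0,\mathbf Q)$ density is $\gtrsim1/\delta$ within distance $O(\delta)$ of $(1,1)$. By (3.6) and Lemma 3.1(c), each square therefore contains the point $(y_{i1},1-u_{i2})/\delta$ for $\gtrsim n\delta$ rows $i\in B(0)\setminus B(t)$.

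Let $I\subset B(0)$ have at least $n-\kappa$ elements. It contains $\gtrsim n\delta$ disjoint triples of such rows, each with one row from every square. On each triple, take a unit vector orthogonal to $(1,1,1)$ and to $(y_{i1})$. With a suitable sign, its inner product with $(1-u_{i2})$ is $\gtrsim\delta$.

The normalized sum $\mathbf h$ of these vectors is supported on $I$ and depends only on $I,\mathbf H,\mathbf Z$. It satisfies
$$
\mathbf h^{\mathsf T}\mathbf Y=\mathbf 0,\qquad\mathbf h^{\mathsf T}\mathbf U=(0,-b),\qquad b\gtrsim\delta\sqrt{n\delta}.
$$
Since $|\mathbf d\cdot\mathbf x(t)|\le\delta$, equation (3.3) gives
$$
\mathbf A^{\mathsf T}\mathbf h=b'\mathbf d+\mathbf N\tilde{\mathbf A}^{\mathsf T}\mathbf h,\qquad|b'|\gtrsim\sqrt{n\delta}.
$$

Consider the vectors $\mathbf h'$ supported on $I$ and orthogonal to $\mathbf h$ and to the columns of $\mathbf U$ and $\mathbf Y$. They form a space of dimension at least $n-\kappa-5$, and they satisfy $\mathbf A^{\mathsf T}\mathbf h'=\mathbf N\tilde{\mathbf A}^{\mathsf T}\mathbf h'$.

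Given (3.2), the restriction of $\tilde{\mathbf A}^{\mathsf T}$ to the orthogonal complement of $\mathbf Y$ is a standard Gaussian map into $\mathbb R^{n-2}$. Thus $\min_{\mathbf h'}\|\tilde{\mathbf A}^{\mathsf T}(\mathbf h+\mathbf h')\|^2$ is chi-squared with at most $\kappa+3$ degrees of freedom. It exceeds $10\kappa\ell$ with probability at most $n^{-2\kappa}$.

There are at most $(n+1)^\kappa$ sets $I$. By Lemma 3.1(d), w.o.p. the vector $b'\mathbf d$ is within $\sqrt{10\kappa\ell}$ of the row space of $\mathbf A_I$ for every $I$. Take $I=B(0)\cap B(s)$. This row space is orthogonal to $\mathbf e(s)$, so
$$
|\mathbf e(s)\cdot\mathbf d|=O\big(\sqrt{\kappa\ell/(n\delta)}\big)=O(L^{-1/3}\sqrt\ell).\qquad■
$$

## 4. Accuracy of the Payoff Table

The path depends only on $\omega=(\mathbf A,\mathbf c^1,\mathbf c^2)$. Given $\omega$, the process $G$ is Gaussian. Call $\omega$ *typical* if $\mathcal B$ and the conclusions of Lemma 3.4 hold and there are at most $e^{\ell^2}$ intervals. By Lemma 2.3, $\omega$ is typical w.o.p.

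For typical $\omega$, a union bound shows that w.o.p.
$$
|G(s)-G(t)|\le\ell^2\|\mathbf x(s)-\mathbf x(t)\|\quad\text{for all }s,t.\tag{4.1}
$$
The path can be covered by $O(u^{-3/2})$ balls of radius $u$ when $\theta_0^{2/3}\lesssim u\lesssim1$, and by $e^{\ell^2}$ balls of any radius. Dudley's entropy bound [16, Section 8.1] therefore gives
$$
\mathbb E\Big[\sup_{|s-t|\le b}|G(s)-G(t)|\ \Big|\ \omega\Big]=O(\sqrt b)+o(1),\qquad0<b\le2.\tag{4.2}
$$

### 4.1. An upper bound for almost every path

The next bound holds conditionally on the path. We will need this strength to discard short intervals in the proof of the lower bound.

**Lemma 4.1.** *Fix $\varepsilon\ge L^6/n$. W.o.p., $\omega$ satisfies*
$$
\Pr\{G(t)\ge G(0)-\varepsilon\text{ for all }t\in[0,1]\mid\omega\}\le L^2\sqrt\varepsilon.
$$

*Proof:* Put $a=(L\varepsilon)^{3/2}\ge L^2\theta_0$. We may assume $a\le1/2$, since otherwise the bound exceeds one. We first estimate the unconditional probability
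$$
P^+=\Pr\{G(t)\ge G(0)+\varepsilon\text{ for all }t\in[a,1]\}.
$$
Shift this event to the starting angles $ja$, where $0\le j<\lfloor1/a\rfloor$. Whenever the shifted event occurs, the nondecreasing function $t\mapsto\min_{[t,1]}G$ rises by at least $\varepsilon$ between $ja$ and $(j+1)a$. By (4.1), its total rise is w.o.p. $O(\ell^2)$. Stationarity gives
$$
P^+=O(\ell^2a/\varepsilon)=O(\ell^2L^{3/2}\sqrt\varepsilon).\tag{4.3}
$$

Let $t_j=a(1+\ell^{-10})^j$ run through $[a,1]$. There are $J=O(\ell^{11})$ such points. Put $\eta=\ell^{-4}$. Let $\omega$ and $\omega'$ be typical outcomes that satisfy Lemma 3.5 at all pairs of grid points. Denote their unit vectors by $\mathbf e$ and $\mathbf e'$. We compare four events for $\mathbf c^3$.

*First,* $\eta\|\mathbf x(t)-\mathbf x(0)\|\ge\varepsilon$ on $[a,1]$. The event in the lemma therefore implies $\mathbf c^3\cdot\mathbf e(t_j)\ge-\eta$ for all $j$.

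*Second,* the Gram matrices $\mathbf R,\mathbf R'$ of $(\mathbf e(t_j))$ and $(\mathbf e'(t_j))$ satisfy $\|\mathbf R-\mathbf R'\|\le2JL^{-1/4}=O(\ell^{-14})$. We use the inequality $\|\mathbf R^{1/2}-\mathbf R'^{1/2}\|\le\|\mathbf R-\mathbf R'\|^{1/2}$ [7, Theorem X.1.1]. It lets us couple the two Gaussian vectors so that w.o.p. all coordinates differ by at most $\eta$. Up to a negligible term, we may thus pass to the event that $\mathbf c^3\cdot\mathbf e'(t_j)\ge-2\eta$ for all $j$.

*Third,* by Lemma 3.4, every $i$ has $\gtrsim\ell^{10}$ neighbouring indices $j$ with $\mathbf e'(t_i)\cdot\mathbf e'(t_j)\ge1/2$. All the other inner products are at least $-L^{-1/4}$. For a large constant $K$, the vector
$$
\mathbf p=K\eta\ell^{-10}\sum_j\mathbf e'(t_j)
$$
therefore satisfies $\mathbf p\cdot\mathbf e'(t_i)\ge4\eta$ for all $i$, while $\|\mathbf p\|=O(\ell^{-3})$. Translation by $\mathbf p$ changes the Gaussian density by a factor of at most two outside a negligible set. At this cost we may pass to the event that $\mathbf c^3\cdot\mathbf e'(t_j)\ge2\eta$ for all $j$.

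*Fourth,* if $t_j$ is the last grid point not exceeding $t\in[a,1]$, then $\|\mathbf e'(t)-\mathbf e'(t_j)\|=O(\ell^{-20/3})$. As in (4.1), w.o.p. the inner products of all these differences with $\mathbf c^3$ are at most $\eta$ in absolute value. The last event then implies, for the path of $\omega'$, that $G(t)\ge G(0)+\varepsilon$ on $[a,1]$.

Averaging over $\omega'$ bounds the conditional probability in the lemma by $2P^+$ plus a negligible term. Now apply (4.3). ■

### 4.2. Records along the path

Put $\underline G(t)=\min_{[t,2]}G$, and call $t$ a *record* if $G(t)=\underline G(t)$. For $L^7/n\le\varepsilon\le1$, put $b=(\varepsilon/L)^{3/2}\ge\theta_0$. Consider the *windows* $[jb,(j+1)b)$, where $0\le j<\lceil1/(10b)\rceil$. Let $E_j$ be the event that the $j$th window contains a record.

**Lemma 4.2.** *We have $\sum_j\Pr(E_j)\gtrsim1/\varepsilon$. Apart from a negligible event, $E_j$ implies $G(t)\ge G(jb)-\varepsilon$ for all $t\in[jb,2]$.*

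*Proof:* By (4.1), w.o.p. $G$ varies by at most $O(\ell^2b^{2/3})\le\varepsilon$ on the closure of each window. This proves the second assertion.

It also shows that $\underline G$ rises by at most $\varepsilon$ across a window, and it does not rise at all unless $E_j$ occurs. Hence w.o.p.
$$
\varepsilon\,\#\{j\mid E_j\text{ occurs}\}\ge\underline G(1/10)-G(0).
$$
It remains to show that the right side is at least $1$ with probability $\gtrsim1$.

Fix a typical $\omega$. By (4.2), with conditional probability at least $1/2$, the quantity $|G(t)-G(0)|$ is bounded by a constant on $[0,2]$. By (3.4), $\mathbf x(0)\cdot(\mathbf x(0)-\mathbf x(t))\gtrsim1$ on $[1/10,2]$.

Subtracting a large constant multiple of $\mathbf x(0)$ from $\mathbf c^3$ therefore carries that event into $\{\underline G(1/10)\ge G(0)+1\}$. A bounded translate of a set of Gaussian measure at least $1/2$ has measure $\gtrsim1$. ■

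### 4.3. Main results

**Theorem 4.3.** *Under Assumption 2.1, there is an absolute constant $K$ such that, for all $n\ge n_0(\alpha)$ and all $\varepsilon\in[0,1]$,*
$$
(\log n)^{-K}\sqrt{\varepsilon+1/n}\ \le\ \Pr\{z^P-z^*\le\varepsilon\}\ \le\ (\log n)^K\sqrt{\varepsilon+1/n}.
$$
*In particular, $\Pr\{z^P=z^*\}=n^{-1/2+o(1)}$.*

*Proof:* By Lemma 2.2 and the symmetry between $\mathbf c^1$ and $\mathbf c^2$, the probability lies between $P(\varepsilon)$ and $2P(\varepsilon)$, up to negligible terms, where
$$
P(\varepsilon)=\Pr\{G(t)\ge G(0)-\varepsilon\text{ for all }t\in[0,\pi/2]\}.
$$
Lemma 4.1, applied with $\max\{\varepsilon,L^6/n\}$, proves the upper bound.

Let $\varepsilon\ge L^7/n$. By Lemma 4.2 and stationarity, $\Pr(E_j)\le P(\varepsilon)$ up to a negligible term. There are $O(1/b)$ windows, so
$$
P(\varepsilon)\gtrsim b/\varepsilon=L^{-3/2}\sqrt\varepsilon.
$$

For smaller tolerances it suffices to bound $P(0)$. Use the windows belonging to $\varepsilon=L^7/n$. Lemma 4.2 gives
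$$
\sum_j\Pr(E_j)\gtrsim nL^{-7}.\tag{4.4}
$$
Put $h=L^{-42}$. Call a window *bad* if it meets an interval shorter than $hn^{-3/2}$, and *good* otherwise. This depends only on $\omega$. Each short interval meets at most two windows. By Lemma 2.3, the expected number of bad windows is $O(L^{-14}n^{3/2})$.

Lemmas 4.1 and 4.2 and stationarity show that w.o.p. $\Pr(E_j\mid\omega)\le L^6/\sqrt n$ for all $j$. Consequently,
$$
\sum_j\Pr\{E_j\text{ occurs and window }j\text{ is bad}\}=O(nL^{-8}).
$$
By (4.4), the expected number of good windows containing a record is $\gtrsim nL^{-7}$.

If one angle of an interval is a record, then all its angles are records. A good window with a record, together with its two neighbours, therefore contains a set of records of length at least $hn^{-3/2}$. All these windows lie in $[-1/4,1/4]$. Thus
$$
\int_{-1/4}^{1/4}\Pr\{t\text{ is a record}\}\,dt\gtrsim nL^{-7}\cdot hn^{-3/2}=L^{-49}n^{-1/2}.
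$$
Since $1/4+\pi/2<2$, stationarity bounds the integrand by $P(0)$. This proves the lower bound. ■

**Theorem 4.4.** *Under Assumption 2.1, there is a continuous centered Gaussian process $\mathcal G$ on $[0,\pi/2]$ with covariance $r^2\cos\psi(|s-t|)$. As $n\to\infty$,*
$$
(z^*,z^P)\ \longrightarrow\ \Big(\min_{[0,\pi/2]}\mathcal G,\ \min\{\mathcal G(0),\mathcal G(\pi/2)\}\Big)
$$
*in distribution. The range of the third criterion over the efficient set, divided by $\sqrt n$, tends to $v$ in probability.*

*Proof:* Given $\omega$, the covariance of $G$ is $\mathbf x(s)\cdot\mathbf x(t)$. By Lemmas 3.2 and 3.4, it converges in probability to $r^2\cos\psi(|s-t|)$, which is therefore a covariance function. Its increments have standard deviation $D(|s-t|)=O(|s-t|^{2/3})$, so the limit process has a continuous version.

The finite-dimensional distributions converge, and (4.2) allows the minimum to be approximated on a finite grid. Lemma 2.2 gives the first assertion. By Lemma 3.2, the maximum of the third criterion is $v\sqrt n+O(L)$ w.o.p., which gives the second. ■

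The upper bound in Theorem 4.3 extends to any fixed number $p\ge3$ of independent Gaussian criteria. Take the given criterion, the criterion whose maximizer supplies its table estimate, and any third one. The points on the corresponding arc remain efficient for all $p$ criteria, so the error for this triple is at most the error for the whole problem. A union bound over the triples completes the argument.

Several questions remain open. We have not determined the exponent for $p>3$, or the probability that all three nadir values are read correctly from the same table. The proof uses Gaussian data and does not cover the positive integer data of [13]. Finally, our power of $\log n$ is very large, so Theorem 4.3 identifies an asymptotic exponent and gives no numerical bound at the sizes tested there.

## References

[1] Aldous, D. and A.G. Percus, "Scaling and universality in continuous length combinatorial optimization", *Proceedings of the National Academy of Sciences* **100** (2003), 11211–11215.

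[2] Asgari, K., A. Montanari and B. Saeed, "Local minima of the empirical risk in high dimension: general theorems and convex examples", arXiv:2502.01953 (2025).

[3] Aurzada, F., N. Guillotin-Plantard and F. Pène, "Persistence probabilities for stationary increment processes", *Stochastic Processes and their Applications* **128** (2018), 1750–1771.

[4] Azaïs, J.-M. and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley (Hoboken, 2009).

[5] Bach, E. and S. Huiberts, "Optimal smoothed analysis of the simplex method", arXiv:2504.04197 (2025).

[6] Bakhshi, M., J. Ostrowski and K. Tikhomirov, "On the optimal objective value of random linear programs", arXiv:2401.17530 (2024).

[7] Bhatia, R., *Matrix Analysis*, Springer (N.Y., 1997).

[8] Borgwardt, K.H., *The Simplex Method: A Probabilistic Analysis*, Springer (Berlin, 1987).

[9] Ehrgott, M. and D. Tenfelde-Podehl, "Computation of ideal and Nadir values and implications for their use in MCDM methods", *European Journal of Operational Research* **151** (2003), 119–139.

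[10] Gordon, Y., "Some inequalities for Gaussian processes and applications", *Israel Journal of Mathematics* **50** (1985), 265–289.

[11] Huiberts, S., Y.T. Lee and X. Zhang, "Upper and lower bounds on the smoothed complexity of the simplex method", arXiv:2211.11860 (2022).

[12] Isermann, H. and R.E. Steuer, "Computational experience concerning payoff tables and minimum criterion values over the efficient set", *European Journal of Operational Research* **33** (1987), 91–97.

[13] Ishii, T. and T. Kuno, "A finite pivoting algorithm for minimizing a single criterion over the tricriteria efficient set", Report ISE-TR-99-161, University of Tsukuba (1999).

[14] Molchan, G.M., "Maximum of a fractional Brownian motion: probabilities of small values", *Communications in Mathematical Physics* **205** (1999), 97–111.

[15] Stojnic, M., "Exact objectives of random linear programs and mean widths of random polyhedrons", arXiv:2403.03637 (2024).

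[16] Vershynin, R., *High-Dimensional Probability*, Cambridge University Press (Cambridge, 2018).

[17] Weistroffer, H.R., "Careful usage of pessimistic values is needed in multiple objective optimization", *Operations Research Letters* **4** (1985), 23–25.
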